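# Which eigenvalues can be estimated from a noisy, partially observed trajectory? A formula for randomly perturbed systems, sharp up to polynomial factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately each eigenvalue of an unknown $d\times d$ matrix can be estimated from $M$ noisy samples of $m$ coordinates of one trajectory. We assume that the matrix, the initial state and the normalized noise have a regular joint density. One example is an arbitrary system with Gaussian noise and a small Gaussian perturbation of all its entries. At noise level $0<\epsilon\le1$, we prove that with high probability the best possible error for the eigenvalue $\lambda_j$ is
$$
\min_{\substack{\deg f<\lfloor mM/(m+1)\rfloor\\ f(\lambda_j)=1}}\ \max\Big\{\max_{l\ne j}|f(\lambda_l)|^{1+1/m},\ \epsilon\max_{|z|=1}|f(z)|^{1+1/m}\Big\},
$$
up to a factor polynomial in $d$, $M$, the regularity constant and the inverse failure probability. Prony's method, in exact arithmetic, attains this accuracy for all eigenvalues at once, and no estimator improves on it by more than such a factor. No relation between $d$, $M$ and $\epsilon$ is required, so most of the spectrum may be unrecoverable. In the same setting we treat affine systems and give computable two-sided error estimates for the roots. For stable complex Gaussian matrices with $M$ and $\log(1/\epsilon)$ proportional to $d$, we find the annulus of eigenvalues that can be recovered with exponential accuracy.

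## 1 Introduction

Diffusions, random walks and compartmental models are described by affine systems
$$
x_{t+1}=Ax_t+c,\qquad x_0=b,\qquad x_t\in\mathbb C^d. \tag{1}
$$
Often $A$, $b$ and $c$ are unknown, the experiment can be run only once, and sensors are available only at a set $\Omega$ of coordinates. One would still like to know the spectrum of $A$.

Cheng and Tang [1], extending work of Aldroubi and Krishtal [2], characterized the eigenvalues that are determined by exact data. For a generic system, a single sensor determines all of them. Their experiments in floating-point arithmetic look quite different. For a random walk on 20 vertices, the numerical rank of the data is 10 with one sensor and 20 with three. For a diffusion on 150 vertices, it is at most 7. They conclude by asking how sensors should be selected for stability, and how noisy multi-sensor data should be processed. Both questions depend on a more basic one.

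**Problem 1.** Given $\Omega$, a number $M$ of samples and a noise level $\epsilon$, how many digits of each eigenvalue do the data contain? Which algorithm extracts them?

We solve this problem for randomly perturbed systems, up to logarithmically many digits.

### 1.1 Summary of contributions

All results assume that the unknowns and the normalized noise have a regular density (Definition 2). They hold with high probability and up to polynomial factors.

1. The optimal error for each eigenvalue is the value $E_j$ of a scalar polynomial extremal problem, and Prony's method attains it (Theorem 1, and Theorem 2 for $c\ne0$). The lower bound holds at almost all realizations, in the sense of probability, even against estimators that know the distribution of the system.
2. When all entries of $A$ and $b$ are perturbed, $E_j$ depends on $\Omega$ only through $m=|\Omega|$. Moreover, one sensor with twice as many samples and twice as many correct digits is as good as any number of sensors (Corollary 1).
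3. With one further sample, the distance from each computed root to the spectrum can be estimated from the data, from above and below (Theorem 3). This identifies spurious roots without estimating a rank.

The degree of the polynomial factors is an absolute constant, which we do not optimize. The results are therefore most informative at high precision, where errors range over exponentially many scales. Algorithms are analyzed in exact arithmetic.

### 1.2 Connection with other fields/Related work

**Connection to super-resolution.** For a fixed number of clustered nodes on the unit circle, Batenkov, Goldman and Yomdin [4] found the minimax rates. Katz, Diab and Batenkov [5] showed that Prony's method attains them at fixed bandwidth. Huang and Liu [6] obtain the optimal scaling for single-snapshot ESPRIT, and treat several snapshots when these are at least as many as the nodes. In these works every node is fitted, and the noise is small enough to resolve all of them. Robust recovery for convolution operators is studied in [3] under an incoherence assumption.

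The closest work on partial recovery is that of Katz, Batenkov and Giordano [7]. They analyze the leading exponents of a parabolic problem when the unfitted modes have sufficiently small intensity. In Theorem 1 the spectrum may have any shape, $m$ is arbitrary, and the unfitted modes may be as strong as the fitted ones and far more numerous. The price is the random perturbation and the polynomial factor.

**Connection to Krylov and Padé methods.** Polynomial extremal problems give the classical upper bounds for Krylov methods. For oblique methods such as Prony's, these bounds also contain the norm of an oblique projection, which may be arbitrarily large [9]. Kuijlaars [8] determined asymptotically which eigenvalues of a Hermitian matrix the Lanczos method finds. Section 4 is an analogue for a complex spectrum and noisy partial data, with a converse for all estimators. Noise in Padé approximation is studied in [12]. Residual bounds and tests for spurious roots appear in [10, 11].

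**Sources of the techniques.** The probabilistic model is that of smoothed analysis [13]. The matrix $W$ in Claim 2 is a renormalized Riemann–Hilbert matrix for multiple orthogonal polynomials [14]. Claim 5 uses products of Weyl-type functions as variations, a device from inverse spectral theory. Lemma 1 is related to Bernstein inequalities for algebraic functions [16]. Lemma 2 adapts the integration by parts behind the van Trees inequality [15]. For Gaussian perturbations, eigenvalue gap bounds like those in Lemma 3 are known [17].

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $e_i$ for the standard basis vectors and $\operatorname{adj}$ for the adjugate. The $m\times d$ matrix $S_\Omega$ selects the coordinates in $\Omega$. The letter $C$ denotes an absolute constant that may change from line to line. Bounds of the form $O(z^k)$ refer to $z\to\infty$.

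### 1.4 Preliminaries

Fix $\mathbb F\in\{\mathbb R,\mathbb C\}$, an integer $M\ge2$ and $0<\epsilon\le1$. Let $\xi=(\xi_0,\dots,\xi_M)$ with $\xi_t\in\mathbb F^m$.

**Definition 1.** We consider two models. In each, the parameter $\theta$ has entries in $\mathbb F$.

- *Model A (unknown matrix).* Here $\Omega$ is any fixed set of $m$ coordinates, $\theta=(A,b,\xi)$, and $y_t=S_\Omega A^tb+\epsilon\xi_t$. The eigenvalues of $A$ are $\lambda_1,\dots,\lambda_d$, and we set $w_1=\dots=w_d=1$.
- *Model B (modes of prescribed sizes).* Here $w_1,\dots,w_d$ are any fixed positive numbers, $\theta=((\lambda_l),(\beta_l),\xi)$ with $\beta_l\in\mathbb F^m$, and $y_t=\sum_{l=1}^d w_l\beta_l\lambda_l^t+\epsilon\xi_t$.

**Definition 2.** The random parameter $\theta$ is *regular with constant $L$* if it has a density $\nu\in W^{1,1}$ such that, for every real coordinate $\theta_i$,
$$
\|\partial_i\nu\|_{L^1}\le L,\qquad \mathbb E|\theta_i|\le L .
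$$

Independence is not required. For independent Gaussian coordinates with means $\mu_i$ and standard deviations $\sigma_i$, one can take $L=\max_i\max\{1/\sigma_i,|\mu_i|+\sigma_i\}$. Thus $A=A_0+\sigma G$, with $G$ Gaussian, is allowed for every $A_0$, whatever its Jordan structure.

Put $n=d+m+M+L$. For nonnegative random variables we write $X\prec Y$ if
$$
\mathbb P\big(X>(n/\delta)^CY\big)\le\delta\qquad\text{for all }0<\delta<1 .
$$
We write $X\asymp Y$ if also $Y\prec X$. The constant $C$ does not depend on $\epsilon$, $\Omega$ or the $w_l$. By the union bound, $\prec$ is preserved by sums and maxima of $n^C$ terms, and by products of boundedly many terms.

Throughout,
$$
\gamma=1+\frac1m,\qquad N=\Big\lfloor\frac{mM}{m+1}\Big\rfloor .
$$
Choose $k_1,\dots,k_m\in\{\lfloor N/m\rfloor,\lceil N/m\rceil\}$ with sum $N$. If $M=(m+1)k+s$ with $0\le s\le m$, then $N=mk+\max(s-1,0)$. Hence
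$$
M-1\le N+k_i\le M . \tag{2}
$$
Let $\mathcal P$ be the space of complex polynomials of degree less than $N$, and let $\mathcal Q=\{g\in\mathbb C[z]^m:\deg g_i<k_i\}$. Both have dimension $N$. For a vector polynomial $g$ and a scalar polynomial $f$ with $fg=\sum_{t\le M}v_tz^t$, set
$$
\langle g,f\rangle=\sum_t v_t^Ty_t .
$$
In monomial bases, the matrix of this bilinear form on $\mathcal Q\times\mathcal P$ is a stack of $m$ Hankel matrices.

### 1.5 Solution formulas and their variations

In Model A the spectrum is almost surely simple. Let $P_l$ be the spectral projections and put $a_l=S_\Omega P_lb$. In Model B put $a_l=w_l\beta_l$. In both models let $z_l=\lambda_l$ for $l\le d$.

We treat the noise as $M+1$ further modes. Let $D=d+M+1$, and let $z_{d+1},\dots,z_D$ be the roots of $z^{M+1}=1$. For $l>d$ put
$$
w_l=\epsilon,\qquad a_l=\frac{\epsilon}{M+1}\sum_{t=0}^M\xi_tz_l^{-t}.
$$
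Then
$$
y_t=\sum_{l=1}^Da_lz_l^t\quad(0\le t\le M),\qquad \langle g,f\rangle=\sum_{l=1}^Dg(z_l)^Ta_l\,f(z_l). \tag{3}
$$
We call the $z_l$ *nodes*. Lemma 3 in the Appendix gives the following bounds, which we use without comment:
$$
|z_l|\prec1,\qquad |a_l|\prec w_l,\qquad 1\prec|z_l-z_{l'}|\quad(l\ne l'). \tag{4}
$$

A *variation* is a family $\dot z_l\in\mathbb C$, $\dot a_l\in\mathbb C^m$, $l\le D$. Its size is $\|(\dot z,\dot a)\|=\max_l(|\dot z_l|+|\dot a_l|/w_l)$. A locally holomorphic function $F$ of $y_0,\dots,y_M,\lambda_j,a_j$ becomes a function of all nodes and amplitudes through (3). We write $\dot F$ for its derivative along a variation.

If $F$ is *tame* in the sense of the Appendix, Lemmas 1 and 3 give
$$
|\dot F|\prec|F|\,\|(\dot z,\dot a)\|\qquad\text{simultaneously for all variations.} \tag{5}
$$
We apply (5), entrywise, only to rational functions of degree at most $n^C$ in $\theta$, one eigenvalue and at most one root of the polynomial $p$ defined below. Such functions are tame.

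## 2 Main Results

### 2.1 Case $c=0$

**Proposition 1.** *In Model A or B with regular $\theta$, there is almost surely a unique monic polynomial $p$ of degree $N$ with*
$$
\langle g,p\rangle=0\qquad\text{for all }g\in\mathcal Q. \tag{6}
$$
*It depends only on $y_0,\dots,y_{M-1}$, and its roots are simple. The forms $\langle g,f\rangle$ and $\langle g,(z-\lambda_j)f\rangle$, $j\le d$, are almost surely nondegenerate on $\mathcal Q\times\mathcal P$.*

*Proof.* The dependence on the data follows from (2). Conditionally on all parameters except $\xi$, the data have a density. Each remaining assertion fails only on the zero set of a polynomial in the data, so one example suffices. Take data with $N$ distinct nodes different from $\lambda_j$, of which $k_i$ have amplitude $e_i$. Both forms then factor into invertible Vandermonde and diagonal matrices, and the roots of $p$ are these nodes. ∎

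We call $p$ the *Prony polynomial* and denote its set of roots by $\hat\Lambda$. An *estimator* is a Borel map, possibly randomized, from $(y_0,\dots,y_{M-1})$ to lists $\tilde\Lambda$ of at most $n$ complex numbers. It may depend on $\nu$, $\epsilon$, $\Omega$ and the $w_l$. Longer lists are covered by enlarging $L$. Define
$$
E_j=\frac1{w_j}\ \min_{\substack{f\in\mathcal P\\ f(\lambda_j)=1}}\ \max\Big\{\max_{l\le d,\ l\ne j}w_l|f(\lambda_l)|^\gamma,\ \ \epsilon\max_{|z|=1}|f(z)|^\gamma\Big\}. \tag{7}
$$
In Model A, the choice $f=1$ shows that $E_j\le1$.

**Theorem 1.** *Assume Model A or B with regular $\theta$. Let $\tilde\Lambda$ be any estimator and let $0<\delta<1$. With probability at least $1-\delta$, for every $j\le d$,*
$$
\operatorname{dist}(\lambda_j,\hat\Lambda)\le(n/\delta)^C E_j,\qquad
\operatorname{dist}(\lambda_j,\tilde\Lambda)\ge(n/\delta)^{-C}\min\{E_j,1\}.
$$

*Proof.* We compare all three quantities with one value $\kappa$ of a reproducing kernel. Fix $j$, and write $\lambda=\lambda_j$ and $\tilde a_l=(z_l-\lambda)a_l$. Consider the form
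$$
[g,f]=\langle g,(z-\lambda)f\rangle=\sum_{l\ne j}g(z_l)^T\tilde a_l\,f(z_l)
$$
on $\mathcal Q\times\mathcal P$, and let $\tau$ be its determinant in monomial bases. Choose dual bases $(g_\alpha)$ and $(f_\alpha)$, and set
$$
K(x,z)=\sum_\alpha f_\alpha(x)g_\alpha(z),\qquad q=K(\lambda,\cdot),\qquad \phi=K(\cdot,\lambda),\qquad \kappa=K(\lambda,\lambda).
$$
All of these take values in $\mathbb C^m$. The polynomials $q\in\mathcal Q$ and $\phi\in\mathcal P^m$ are characterized by
$$
[q,f]=f(\lambda)\quad(f\in\mathcal P),\qquad [g,\phi]=g(\lambda)\quad(g\in\mathcal Q), \tag{8}
$$
where the second identity is read entrywise. Define a scalar function $\rho$ and $m\times m$ matrices $R,Q,B$ by
$$
\rho(z)=\frac1{z-\lambda}-\sum_{l\ne j}\frac{q(z_l)^T\tilde a_l}{z-z_l},\qquad
R(z)=\frac I{z-\lambda}-\sum_{l\ne j}\frac{\tilde a_l\phi(z_l)^T}{z-z_l},
$$
$$
Q(z)=I-(z-\lambda)\sum_{l\ne j}K(z_l,z)a_l^T,\qquad B=\sum_{l\ne j}a_l\phi(z_l)^T .
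$$
Expanding at infinity shows that (8) is equivalent to
$$
\rho=O(z^{-N-1}),\qquad \text{row $i$ of $R$ is }O(z^{-k_i-1}). \tag{9}
$$
Row $i$ of $Q$ has degree at most $k_i$. Since $[K(x,\cdot),f]=f(x)$, we also have
$$
\sum_{l\ne j}a_l^TQ(z_l)f(z_l)=0\qquad(f\in\mathcal P). \tag{10}
$$

**Claim 1.** *We have $\|B\|\prec1$ and, for $l\ne j$,*
$$
w_l|\phi(z_l)||q(z_l)|\prec|\kappa|,\qquad |(\phi q^T)'(z_l)a_l|\prec|\kappa|,\qquad w_l|\phi(z_l)|\,\|Q(z_l)\|\prec1. \tag{11}
$$

Consider variations that fix $\lambda$, and write $[\cdot,\cdot]^{\bullet}$ for the derivative of the form. Differentiating (8) gives
$$
\dot\phi(x)=-[K(x,\cdot),\phi]^\bullet,\qquad \dot\kappa=-[q,\phi]^\bullet .
$$
If only $a_l$ varies, then $\dot\kappa=-(z_l-\lambda)\phi(z_l)q(z_l)^T\dot a_l$. If only $z_l$ varies, then $\dot\kappa=-\big((z-\lambda)\phi q^T\big)'(z_l)\,a_l\dot z_l$. Applying (5) to $\kappa$ proves the first two bounds in (11).

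Next, for an $m\times m$ matrix $X$, take $\dot a_l=Xa_l/(z_l-\lambda)$ for all $l\ne j$. Then
$$
[g,f]^\bullet=\sum_{l\ne j}g(\lambda)^TXa_lf(z_l)+[\mathcal Tg,f],\qquad \mathcal Tg=X^T\frac{g-g(\lambda)}{z-\lambda}.
$$
Since the $k_i$ differ by at most one, $\mathcal T$ maps $\mathcal Q$ into itself. It lowers the degree, so its trace is zero. Therefore
$$
\dot\tau/\tau=\sum_\alpha[g_\alpha,f_\alpha]^\bullet=\operatorname{tr}(XB),
$$
and (5) applied to $\tau$ gives $\|B\|\prec1$.

Finally, $B=\sum_la_l\phi(z_l)^T-a_j\kappa^T$ is a function of the data, $\lambda$ and $a_j$, so (5) applies to it. If only $a_l$ varies, the formula for $\dot\phi$ gives $\dot B=Q(z_l)^T\dot a_l\,\phi(z_l)^T$. This proves the last bound.

**Claim 2.** *We have $\phi=\operatorname{adj}(Q)\,q$ and $(z-\lambda)\rho=\det\big((z-\lambda)R\big)$.*

Let $\sigma^T=\sum_{l\ne j}a_l^TQ(z_l)/(z-z_l)$, which is $O(z^{-N-1})$ by (10). Put
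$$
W=\begin{pmatrix}(z-\lambda)\rho&-(z-\lambda)\sigma^T\\ (z-\lambda)q&Q\end{pmatrix},\qquad
T_l=\begin{pmatrix}1&\tilde a_l^T/(z-z_l)\\0&I\end{pmatrix}.
$$
Then $W(\lambda)=I$, and $T_lW$ is holomorphic at $z_l$ for each $l\ne j$. The rows of $W$ are $O(z^{-N}),O(z^{k_1}),\dots,O(z^{k_m})$. Hence $\det W$ is entire and bounded, so $\det W=1$.

By Cramer's rule, the last $m$ rows of $W^{-1}$ have the form $\big(-(z-\lambda)\tilde\phi,\ V\big)$. Here $\tilde\phi=\operatorname{adj}(Q)q$ belongs to $\mathcal P^m$, $V(\lambda)=I$, and column $i$ of $V$ is $O(z^{-k_i})$. Since $W^{-1}T_l^{-1}$ is holomorphic at $z_l$, the matrix $V$ has at most a simple pole there, with residue $-(z_l-\lambda)\tilde\phi(z_l)\tilde a_l^T$. Consequently
$$
\frac{V^T}{z-\lambda}=\frac I{z-\lambda}-\sum_{l\ne j}\frac{\tilde a_l\tilde\phi(z_l)^T}{z-z_l},
$$
and row $i$ of this matrix is $O(z^{-k_i-1})$. Thus $\tilde\phi$ satisfies the second identity in (8). It follows that $\tilde\phi=\phi$ and $V^T=(z-\lambda)R$. Cramer's rule applied to $W^{-1}$ shows that $\det V$ is the top left entry of $W$, which proves the claim.

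**Claim 3.** *We have $w_j|\kappa|E_j\asymp1$.*

Let $e$ be the minimum of $\max_{l\le D,\,l\ne j}w_l|f(z_l)|^\gamma$ over $f\in\mathcal P$ with $f(\lambda)=1$. Each coefficient of $f$ is bounded by the maximum of $|f|$ on the roots of unity. Hence $e\le w_jE_j\le(M+1)^2e$, and it suffices to show $|\kappa|e\asymp1$. Below, $H\ge1$ denotes a random variable with $H\prec1$, which may change from line to line.

By Claim 2, $|\phi|\le\|Q\|^{m-1}|q|$. So (11) gives, at each $z_l$ with $l\neq j$,
$$
w_l^m|\phi|^{m+1}\le\big(w_l|\phi||q|\big)\big(w_l|\phi|\|Q\|\big)^{m-1}\le H^m|\kappa| .
$$
If $\kappa\ne0$, take $f=\kappa^*\phi/|\kappa|^2$. Then $f(\lambda)=1$ and $w_l|f(z_l)|^\gamma\le H/|\kappa|$. Thus $|\kappa|e\prec1$.

For the converse, (9) shows that each $q_iR$ vanishes at infinity, so it is the sum of its principal parts. By (11), its residues have norm $\prec|\kappa|$. Let $r$ be half the least distance between nodes. Then $|q|\,\|R\|\le H|\kappa|$ on the circle $|z-z_l|=r$, and Claim 2 gives there
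$$
|(z-z_l)\rho(z)|\,|q(z)|^m\le(H|\kappa|)^m .
$$
The logarithm of the left side is subharmonic in the disc, so the bound also holds at $z_l$. With $\rho_l=q(z_l)^T\tilde a_l$, this says $|\rho_l||q(z_l)|^m\le(H|\kappa|)^m$. Since also $|\rho_l|\le Hw_l|q(z_l)|$, we obtain
$$
|\rho_l|^{m+1}\le(Hw_l|\kappa|)^m .
$$
For the polynomial $f$ that attains $e$, (8) now yields
$$
1=\Big|\sum_{l\ne j}\rho_lf(z_l)\Big|\le D\,(H|\kappa|e)^{1/\gamma}.
$$
Thus $1\prec|\kappa|e$.

**Claim 4.** *We have $\operatorname{dist}(\lambda,\hat\Lambda)\prec1/(w_j|\kappa|)$.*

Since $[\cdot,\cdot]$ is nondegenerate, $p(\lambda)\ne0$. Write $p/p(\lambda)=1+(z-\lambda)f$ with $f\in\mathcal P$. By (6) and (8), $0=\langle q,1\rangle+f(\lambda)$. Hence
$$
\Gamma:=\frac{p'(\lambda)}{p(\lambda)}=f(\lambda)=-\sum_{l=1}^Dq(z_l)^Ta_l .
$$
The polynomial $q$ does not depend on $a_j$. Varying only $a_j$ therefore gives $\dot\Gamma=-\kappa^T\dot a_j$, and (5) yields $w_j|\kappa|\prec|\Gamma|$. On the other hand, $\Gamma=\sum_{\zeta\in\hat\Lambda}(\lambda-\zeta)^{-1}$, so $|\Gamma|\le N/\operatorname{dist}(\lambda,\hat\Lambda)$.

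**Claim 5.** *There is a variation of size $\prec1+w_j|\kappa|$ with $\dot z_j=1$ and $\dot y_0=\dots=\dot y_{M-1}=0$.*

Let $f=a_j^T\phi$ and $\mathbf r=Ra_j$. The product $\rho\,\mathbf r$ vanishes at infinity and has at most double poles. Its partial fraction expansion defines a variation:
$$
\rho\,\mathbf r=\sum_{l=1}^D\Big(\frac{\dot a_l}{z-z_l}+\frac{\dot z_l\,a_l}{(z-z_l)^2}\Big),
$$
where $\dot z_j=1$ and $\dot z_l=(z_l-\lambda)f(z_l)q(z_l)^T\tilde a_l$ for $l\ne j$. The coefficient of $z^{-t-1}$ on the right is $\dot y_t$. By (9) and (2), entry $i$ on the left is $O(z^{-N-k_i-2})$, hence $O(z^{-M-1})$. So $\dot y_t=0$ for $t<M$.

It remains to bound the size. By (11), $|\dot z_l|\prec w_j|\kappa|$ for $l\ne j$. Near $\lambda$ we have $(z-\lambda)R=I+(z-\lambda)B+\cdots$, and Claim 2 gives $(z-\lambda)\rho=1+(z-\lambda)\operatorname{tr}B+\cdots$. Hence $\dot a_j=Ba_j+(\operatorname{tr}B)a_j$, and $|\dot a_j|\prec w_j$.

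For $l\ne j$, let $\rho_0,\mathbf r_0,\Phi,\Psi$ be the constant terms in the Laurent expansions at $z_l$ of $\rho$, $\mathbf r$, $f\rho$ and $\mathbf rq^T$. With all polynomials evaluated at $z_l$,
$$
\dot a_l=-f\rho_0\tilde a_l-\mathbf r_0q^T\tilde a_l,\qquad
\Phi=f\rho_0-f'q^T\tilde a_l,\qquad
\Psi=\mathbf r_0q^T-f\tilde a_l(q')^T .
$$
Therefore
$$
\dot a_l=-\Phi\tilde a_l-\Psi\tilde a_l-\big((fq^T)'\tilde a_l\big)\tilde a_l .
$$
By (9), the functions $f\rho$ and $\mathbf rq^T$ vanish at infinity. Their poles are simple, with residues $\prec w_j|\kappa|$ by (11). Hence $|\Phi|+\|\Psi\|\prec w_j|\kappa|$. The second bound in (11) controls the last term, and we get $|\dot a_l|/w_l\prec w_j|\kappa|$. This proves the claim.

Claims 3 and 4 give the upper bound of the theorem. By Lemma 3, the variation in Claim 5 comes from a direction $\dot\theta$ with $|\dot\theta|\prec1+w_j|\kappa|$. This direction lies in the kernel of the differential of $(y_0,\dots,y_{M-1})$ and moves $\lambda$ at unit speed. If $\mathbb F=\mathbb R$, its real and imaginary parts also lie in the kernel, and one of them moves $\lambda$ at speed at least $1/2$. Lemma 2, applied to each entry of the list $\tilde\Lambda$, gives
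$$
\frac1{1+w_j|\kappa|}\prec\operatorname{dist}(\lambda,\tilde\Lambda).
$$
Claim 3 and a union bound over $j$ complete the proof. ∎

Since the lower bound covers all estimators, no denoising step can improve on Prony's method by more than a polynomial factor in these models.

**Remark 1.** Let $A=U\operatorname{diag}(\lambda_l)U^{-1}$ and $b=U\beta$, with $U$ fixed and $\Omega=\{i\}$. After absorbing phases into $\beta$ and dropping the modes with $U_{il}=0$, this is Model B with $w_l=|U_{il}|$. Formula (7) is then a quantitative form of the exact criterion $U_{ij}\beta_j\ne0$ of [1, 2]. It shows how the accuracy depends on the location $i$ when the eigenvectors are not perturbed.

**The choice of $\Omega$.** When the whole matrix is perturbed, this dependence disappears.

**Corollary 1.** *Consider two regular experiments in Model A with the same matrix $A$, and let $n$ be the larger of their size parameters. Let $\hat\Lambda$ come from the first, and let $\tilde\Lambda$ be any estimator for the second. Then $\operatorname{dist}(\lambda_j,\hat\Lambda)\prec\operatorname{dist}(\lambda_j,\tilde\Lambda)$ for every $j$ in each of the following cases.*

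1. *The experiments have the same $m$, $M$ and $\epsilon$, and arbitrary fixed sensor sets.*
2. *The second has any number of sensors, $M$ samples and noise level $\epsilon$. The first has one sensor, $2M$ samples and noise level $\epsilon^2$.*

*Proof.* In case 1 the two values of $E_j$ coincide and are at most 1. In case 2, let $f$ attain the value $E_j\le1$ for the second experiment. It has degree less than $M$, so it is admissible for the first. Since $1<\gamma\le2$, we have $|f(\lambda_l)|^2\le E_j$ for $l\ne j$. On the unit circle, $\epsilon^2|f|^2\le(\epsilon|f|^\gamma)^{2/\gamma}\le E_j$. Now apply Theorem 1. ∎

### 2.2 Case $c\ne0$

As in [1], we pass to differences. The lower bound shows that this costs at most a polynomial factor.

**Theorem 2.** *Let $x_t$ solve (1), let $\theta=(A,b,c,\xi_0,\dots,\xi_{M+1})$ be regular, and let $\tilde y_t=S_\Omega x_t+\epsilon\xi_t$. Compute $\hat\Lambda$ from $y_t=\tilde y_{t+1}-\tilde y_t$, $t<M$. Then the conclusion of Theorem 1 holds with $w_1=\dots=w_d=1$, for every estimator based on $\tilde y_0,\dots,\tilde y_M$.*

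*Proof.* We have $y_t=S_\Omega A^tb'+\epsilon\xi_t'$, where $b'=(A-I)b+c$ and $\xi'_t=\xi_{t+1}-\xi_t$. The proof of Lemma 3 applies to $(A,b',\xi')$, with derivatives in $c$ replacing derivatives in $b$. A direction $(\dot A,\dot b',\dot\xi')$ is realized by
$$
\dot b=0,\qquad \dot c=\dot b'-\dot Ab,\qquad \dot\xi_t=\sum_{s<t}\dot\xi'_s .
$$
This increases its norm by a factor $\prec1$ and leaves $\tilde y_0$ stationary. Hence (4) and (5) hold, and the direction from Claim 5 leaves all of $\tilde y_0,\dots,\tilde y_M$ stationary. The rest of the proof is unchanged. ∎

## 3 Numerical Algorithms

The polynomial $p$ has $N$ roots, however few eigenvalues are recoverable. The following algorithm decides which roots to keep.

**Algorithm 1.** Prony's method with error estimates.

**Input:** samples $y_0,\dots,y_M$ and a tolerance $t_0$.

**Step 1. Solve the Hankel system.** Compute $p$ from (6), and find its roots.

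**Step 2. Compute the prediction residual.** Define $\eta\in\mathbb C^m$ by $\eta_i=\langle z^{k_i}e_i,p\rangle$.

**Step 3. Estimate the errors.** For each root $\zeta$, find $g\in\mathcal Q$ with $\langle g,f\rangle=f(\zeta)/p'(\zeta)$ for all $f\in\mathcal P$. Let $v_i$ be the coefficient of $z^{k_i-1}$ in $g_i$, with $v_i=0$ if $k_i=0$. Set $\hat E(\zeta)=|v|\,|\eta|$.

**Output:** the roots $\zeta$ with $\hat E(\zeta)\le t_0$.

The algorithm does not use $d$, $\epsilon$ or the law of $\theta$.

**Theorem 3.** *Under the assumptions of Theorem 1 or Theorem 2, simultaneously for all $\zeta\in\hat\Lambda$,*
$$
\hat E(\zeta)\asymp\min_{j\le d}|\zeta-\lambda_j| .
$$

*Proof.* For variations of the amplitudes alone, differentiating (6) gives
$$
\dot\zeta=-\frac{\dot p(\zeta)}{p'(\zeta)}=-\langle g,\dot p\rangle=\sum_lg(z_l)^T\dot a_l\,p(z_l).
$$
Take $\dot a_l=z_l^{1+k_{i'}-k_i}e_ie_{i'}^Ta_l$. The exponent lies in $\{0,1,2\}$, so this variation has size $\prec1$. It fixes the eigenvalues, and $\dot\zeta=v_i\eta_{i'}$ by (6). Applying (5) to $\zeta-\lambda_j$ gives $\hat E(\zeta)\prec|\zeta-\lambda_j|$ for every $j$.

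For the converse, let $Q_0$ be the matrix polynomial whose $i$-th column lies in $z^{k_i}e_i+\mathcal Q$ and is orthogonal to $\mathcal P$ for $\langle\cdot,\cdot\rangle$. Then $\eta_i=\langle Q_0e_i,p\rangle$. The terms containing $\dot Q_0$ and $\dot p$ vanish by orthogonality, so $\dot\eta=\sum_lQ_0(z_l)^T\dot a_l\,p(z_l)$. By (5),
$$
w_l\|Q_0(z_l)\|\,|p(z_l)|\prec|\eta| .
$$
The equation defining $g$ also holds for $f=p$, and hence for all $f$ of degree at most $N$. So $(z-\zeta)g$ is orthogonal to $\mathcal P$, which forces $(z-\zeta)g=Q_0v$. Put $f=p/(z-\zeta)$ and $\alpha_l=g(z_l)^Ta_lf(z_l)$. We obtain
$$
\sum_l\alpha_l=1,\qquad \sum_l\alpha_lz_l=\zeta,\qquad |\alpha_l|\,|z_l-\zeta|^2\prec\hat E(\zeta).
$$
Let $z_s$ be a node nearest to $\zeta$. For $l\ne s$ we have $|z_l-\zeta|\ge|z_l-z_s|/2$, so $|\alpha_l|\prec\hat E(\zeta)$. Hence
$$
|\zeta-z_s|=\Big|\sum_{l\ne s}\alpha_l(z_l-z_s)\Big|\prec\hat E(\zeta).
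$$

It remains to deal with the nodes that represent noise. Repeat the argument with the roots of $z^{M+1}=-1$, for which (3)–(5) hold equally well. Then $\zeta$ is within some $\Delta\prec\hat E(\zeta)$ of both node sets. If either nearest node is an eigenvalue, we are done. Otherwise $\Delta\ge1/(M+1)$, because the two grids are at least $2/(M+1)$ apart. In that case $|\zeta-\lambda_1|\le\Delta+1+|\lambda_1|\prec\Delta$. ∎

Let $H=(n/\delta)^C$. Theorems 1 and 3 show that, with probability at least $1-\delta$, every output of Algorithm 1 lies within $Ht_0$ of an eigenvalue. On the same event, every eigenvalue with $E_j\le t_0/H$ lies within $HE_j$ of an output.

## 4 Evaluation for a random system

We evaluate (7) analytically for a Gaussian counterpart of the random directed graph in [1].

**Example 1.** Fix $m$, $0<r<1$ and $\mu,\alpha>0$. Let $A$ have independent centered complex Gaussian entries of variance $r^2/d$. Let $b$ and $\xi$ be independent standard complex Gaussians, independent of $A$. Take $M=\lfloor\mu d\rfloor$ and $\epsilon=e^{-\alpha d}$, so that $n=O(d)$. Put
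$$
u_s(z)=\int_s^12t\log\max\{|z|,rt\}\,dt ,
$$
and let $s_*$ be the least $s\in[0,1]$ such that
$$
1-s^2\le\frac{m}{m+1}\,\mu,\qquad u_s(1)-u_s(0)\le\frac{m}{m+1}\,\alpha . \tag{12}
$$
The first condition reflects the number of samples, and the second their precision. Both left sides decrease strictly in $s$ and vanish at $s=1$.

**Proposition 2.** *In Example 1, suppose that $s_*>0$. Then, in probability as $d\to\infty$,*
$$
\max_{j\le d}\Big|\frac1d\log E_j+\gamma\big(u_{s_*}(\lambda_j)-u_{s_*}(0)\big)\Big|\longrightarrow0 .
$$

*Proof.* We use three classical facts [18]. The empirical spectral measure tends to the uniform law on $|z|\le r$. The spectral radius tends to $r$. The eigenvalues form a determinantal process with a positive semidefinite kernel and intensity at most $d/(\pi r^2)$.

By Hadamard's inequality, a disc of radius $t$ contains $k$ or more eigenvalues with probability at most $(dt^2/r^2)^k/k!$. Take a union bound over dyadic radii and nets of centers. With probability tending to one, every disc of radius $t$ contains $O(dt^2+\log d)$ eigenvalues, and by (4) all gaps exceed $d^{-C}$. For small $t$, the eigenvalues $\lambda_l\ne\lambda_i$ within distance $t$ of any $\lambda_i$ then contribute $O(dt^2\log(1/t)+\log^2d)$ to $\sum_{l\ne i}\big|\log|\lambda_i-\lambda_l|\big|$.

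Fix $0<s<1$, and let $h$ be the product of $z-\lambda_l$ over those $l\ne j$ with $|\lambda_l|\ge rs$. The facts above give $\deg h=(1-s^2+o(1))d$ and
$$
\tfrac1d\log|h(z)|=u_s(z)+o(1).
$$
This holds uniformly in $j$, on the unit circle and at all eigenvalues, with $h'$ in place of $h$ at the zeros of $h$.

Suppose $s>s_*$. Then $f=h/h(\lambda_j)$ belongs to $\mathcal P$. Since $u_s$ is constant on $|z|\le rs$, (12) gives
$$
\tfrac1{\gamma d}\log E_j\le u_s(0)-u_s(\lambda_j)+o(1).
$$

Suppose $s<s_*$, and let $f$ be extremal in (7). The residue theorem gives
$$
\frac1{h(\lambda_j)}=\frac1{2\pi i}\oint_{|z|=1}\frac{f(z)\,dz}{(z-\lambda_j)h(z)}-\sum_{h(\lambda_l)=0}\frac{f(\lambda_l)}{(\lambda_l-\lambda_j)h'(\lambda_l)} .
$$
Since $u_s\ge u_s(0)$, the sum has modulus at most $E_j^{1/\gamma}e^{-du_s(0)+o(d)}$. If the first condition in (12) fails, then $\deg h\ge N$ and the integral vanishes. If the second fails, the integral obeys the same bound as the sum. This proves the reverse inequality. Let $s\to s_*$ from both sides. ∎

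For $s_*\le x\le1$,
$$
u_{s_*}(rx)-u_{s_*}(0)=\frac{x^2-s_*^2}2-s_*^2\log\frac x{s_*},
$$
which is positive for $x>s_*$. By Theorem 1, Prony's method recovers the eigenvalues in $|z|\ge r'$ with exponentially small error, for any fixed $r'>rs_*$, and its exponent is optimal. No estimator achieves exponentially small error for any eigenvalue in $|z|\le rs_*$. In this sense the recoverable fraction of the spectrum is $1-s_*^2$.

## 5 Conclusion and future work

For systems with a regular law, formula (7) gives the number of digits of each eigenvalue contained in one noisy trajectory, up to $O(\log(n/\delta))$. Prony's method extracts these digits, and one additional sample tells which of its roots are reliable.

Several questions remain. First, the optimal exponent $C$ is unknown. It matters at moderate noise levels, where denoising and sensor placement can still help. Second, Model A perturbs all entries, so it does not cover matrices known to be exactly sparse or symmetric. Remark 1 treats fixed eigenvectors only for one sensor. Third, the effect of rounding errors inside Algorithm 1 remains to be analyzed.

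## 6 Appendix

We regard $\theta$ as a real vector. A *line* means a line parallel to a coordinate axis.

**Definition 3.** A complex-valued semialgebraic function $F$ of $\theta$, defined almost everywhere, is *tame* if it has the following two properties.

- It satisfies $\mathcal A(\theta,F(\theta))=0$ for a nonzero polynomial $\mathcal A$ of degree at most $n^C$.
- On almost every line it is analytic outside at most $n^C$ points, after filling in removable singularities.

We use some standard consequences of Bézout's inequality. On almost every line, a tame function has at most $n^C$ isolated zeros, and a real one has at most $n^C$ intervals of monotonicity. A rational function of degree at most $n^C$ in $\theta$ and boundedly many tame functions is tame, where we set it to zero if its denominator vanishes. Conjugates of tame functions and square roots of nonnegative ones are tame. Taking $\mathcal A$ squarefree, we see that each $\partial_iF=-\mathcal A_{\theta_i}/\mathcal A_F$ is rational in $(\theta,F)$.

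The eigenvalues of $A$ and the roots of $p$, in lexicographic order, are tame. Indeed, on a line their order changes only at poles, branch points and isolated zeros of the real or imaginary parts of differences of two roots. There are at most $n^C$ such points. The projection $P_j=\operatorname{adj}(\lambda_jI-A)/\operatorname{tr}\operatorname{adj}(\lambda_jI-A)$ is rational in $(A,\lambda_j)$.

All these bounds involve only degrees, so they do not depend on $\epsilon$ or the $w_l$.

**Lemma 1.** *If $\theta$ is regular and $F$ is tame, then $|\nabla F|\prec|F|$.*

*Proof.* Consider a generic line in direction $i$, with parameter $s$. Let $\Sigma\subset\mathbb C$ consist of the zeros, poles and branch points of the nonconstant solutions of $\mathcal A(s,F)=0$. It has at most $n^C$ points.

Suppose that $\operatorname{dist}(s,\Sigma)\ge r$ and that $F$ is analytic and nonconstant near $s$. Then $F$ continues to a zero-free holomorphic function on the disc of radius $r$ about $s$, and it takes each value at most $\deg\mathcal A$ times. The image of $\log F$ therefore contains no disc of radius greater than $\pi\deg\mathcal A$. By Bloch's theorem, this image contains a disc of radius $r|F'(s)/F(s)|/C$. Hence $|F'(s)|\le n^C|F(s)|/r$.

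The excluded values of $s$ have measure at most $rn^C$. On almost every line,
$$
\sup_s\nu\le\int|\partial_i\nu|\,ds. \tag{13}
$$
Integrating over the other coordinates, we find that the bound on $\partial_iF$ fails with probability at most $rn^CL$. Choose $r=\delta n^{-C}$ with $C$ large, and take a union bound over $i$. ∎

**Lemma 2.** *Let $\theta$ be regular and $F$ tame. Let $Y(\theta)$ be a polynomial map of degree at most $n^C$ with surjective differential. Then, for every Borel function $\hat F$,*
$$
\max\{|dF(X)|:\ X\in\ker dY,\ |X|\le1\}\ \prec\ |F-\hat F(Y)| .
$$

The data maps of this paper have surjective differential because $\epsilon>0$. Randomized estimators are handled by conditioning on their independent randomness.

*Proof.* By taking real and imaginary parts, we may assume that $F$ and $\hat F$ are real. Let $J$ be the real Jacobian of $Y$, and let $\Pi=I-J^T(JJ^T)^{-1}J$. The left side is $h=|\Pi\nabla F|$. On $\{h>0\}$ define
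$$
Z=\frac{\Pi\nabla F}h,\qquad \omega=\frac{Z\cdot\nabla h}h,\qquad \chi=\frac1{1+\omega^2},\qquad u=\frac{F-\hat F(Y)}h ,
$$
and set all four to zero elsewhere. The functions $h$ and $\chi Z_i$ are tame, since $h^2$ is rational in $(\theta,F)$ and $\chi Z_i$ is rational in $(\theta,F,h)$.

Assume first that $\hat F$ is a polynomial, of any degree. Since $Z\in\ker dY$ and $Z\cdot\nabla F=h$, we have $Z\cdot\nabla u=1-u\omega$ on $\{h>0\}$. For $t>0$, put $\psi=\arctan(u/t)$. Then
$$
\chi Z\cdot\nabla\psi=\chi\,\frac{t(1-u\omega)}{t^2+u^2}\ \ge\ \frac{\chi}{2t}\mathbf 1_{\{|u|<t\}}-\frac14 . \tag{14}
$$

Almost every line in direction $i$ splits into at most $n^C$ intervals with the following properties: $F$, $h$ and $\chi Z_i$ are analytic, $\chi Z_i$ is monotone, and $h$ is either positive or identically zero. These intervals do not depend on $\hat F$. Integrate by parts on each of them. Using $|\psi|\le\pi/2$, $|\chi Z_i|\le1$ and (13), we get
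$$
\Big|\int\nu\,\chi Z_i\,\partial_i\psi\,ds\Big|\le n^C\int|\partial_i\nu|\,ds .
$$
Fubini's theorem applies: $u$ is semialgebraic, so $\psi$ has uniformly bounded variation on lines. Integrating over the other coordinates, summing over $i$ and using (14), we obtain
$$
\mathbb E\big[\chi\mathbf 1_{\{|u|<t\}}\big]\le n^Ct . \tag{15}
$$

By the theorems of Lusin and Weierstrass, every Borel $\hat F$ is an almost sure limit of polynomials under the law of $Y$. Fatou's lemma extends (15) to such $\hat F$.

Finally, Lemma 1 applied to $h$ gives $|\omega|\prec1$. So outside an event of probability $\delta/2$, we have $\chi\ge(n/\delta)^{-C}$ wherever $h>0$. Thus
$$
\mathbb P\big(|F-\hat F(Y)|<th\big)\le\delta/2+(n/\delta)^Ct ,
$$
and a suitable choice of $t$ completes the proof. ∎

In the next lemma, derivatives are holomorphic derivatives in the entries of $\theta$. Complex directions are allowed also when $\mathbb F=\mathbb R$.

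**Lemma 3.** *In Model A or B with regular $\theta$, the bounds (4) hold. Moreover, there is a linear map $(\dot z,\dot a)\mapsto\dot\theta$ of norm $\prec1$ with the following property. Along $\dot\theta$, the derivatives of $\lambda_l$ and $a_l$ are $\dot z_l$ and $\dot a_l$ for $l\le d$, and*
$$
\dot y_t=\sum_{l=1}^D\big(\dot a_lz_l^t+t\,a_lz_l^{t-1}\dot z_l\big),\qquad 0\le t\le M .
$$

*Proof.* Markov's inequality gives $|\theta|\prec1$. This bounds the nodes, the noise amplitudes and the amplitudes in Model B. Distinct roots of unity are at least $1/(M+1)$ apart. The terms with $l>d$ are realized by
$$
\dot\xi_t=\epsilon^{-1}\sum_{l>d}\big(\dot a_lz_l^t+t\,a_lz_l^{t-1}\dot z_l\big),
$$
which has the required size because $|z_l|=1$ and $w_l=\epsilon$.

In Model B, the function $\lambda_l-z_{l'}$ has gradient of norm at least 1, so Lemma 1 gives the separation. We take $\dot\lambda_l=\dot z_l$ and $\dot\beta_l=\dot a_l/w_l$.

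In Model A, the gradient of $\lambda_l$ with respect to $A$ is $P_l^T$. Lemma 1 gives $\|P_l\|\prec|\lambda_l|\prec1$, and hence $|a_l|\prec1$. Since $\|P_l\|\ge1$ and $\|P_l-P_{l'}\|\ge1$, Lemma 1 applied to $\lambda_l-z_{l'}$ gives the separation. Applied to the entries of $P_lb$, with derivatives in $b$, it gives $1\prec|P_lb|$. Now set
$$
T=\sum_{l\le d}\frac{S_\Omega^T\dot a_l\,(P_lb)^*P_l}{|P_lb|^2},\qquad
\dot A=\sum_{l\le d}\dot z_lP_l+TA-AT,\qquad \dot b=Tb .
$$
Then $\dot\lambda_l=\dot z_l$ and $\dot P_l=TP_l-P_lT$. The derivative of $S_\Omega P_lb$ is therefore $S_\Omega TP_lb=\dot a_l$. The norm bound follows from the estimates above. ∎
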